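# Polynomial-Time Reinforcement Learning with a Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kearns and Singh that near-optimal return can be reached in polynomial time in an unknown Markov decision process, in both the undiscounted and discounted cases. One algorithm serves for both: greedy Q-learning with optimistic initial values and a constant step size, updating at random times. It has no model, visit counts or exploration bonuses. The analysis rests on one induction and one telescoping sum, and uses only first and second moments. It therefore covers unbounded payoffs of bounded variance, as the original theorem requires.

## 1 Introduction

An agent placed in an unknown Markov decision process (MDP) must learn about its surroundings with the same actions that earn its payoff. Kearns and Singh (2002) proved that this conflict between exploration and exploitation can be resolved in polynomial time, along a single trajectory with no resets. Their $E^3$ algorithm estimates the process on a growing set of "known" states, and plans either to profit inside that set or to leave it.

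Later proofs mainly follow two routes. The first keeps the known states. R-max (Brafman & Tennenholtz, 2002) removes the explicit choice between exploring and exploiting, and its analysis was streamlined by Kakade (2003) and Strehl et al. (2009). That analysis still needs concentration of the estimated model, a simulation lemma, a comparison of lost return with the probability of escape, and a count of escapes.

The second route uses confidence bounds (Jaksch et al., 2010; Azar et al., 2017; see Chen et al., 2026, for a current account). The most direct argument of this kind that we know is the analysis of Q-learning with bonuses by Jin et al. (2018), carried to discounted return by Dong et al. (2019) and to undiscounted return by Wei et al. (2020). It needs estimates for the weights generated by a count-dependent step size, concentration for every state, action and count, a regrouping of the propagated errors, and a pigeonhole bound on the bonuses. It also assumes bounded payoffs.

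Both routes keep track of how well each part of the MDP has been learned. We show that the theorem can be proved without doing so. Run $K$ updates of Q-learning (Watkins & Dayan, 1992) with a constant step size $\alpha$, starting from optimistic values. All the noise that ever enters the table has size about $\alpha\sqrt K$, so the table stays nearly optimistic with no bonus. The sum of its entries records the agent's total shortfall, scaled by $\alpha$, so the average shortfall is about $1/(\alpha K)$. The choice $\alpha=K^{-3/4}$ makes both quantities small.

We have not found this argument in the literature, but its parts have clear sources. Greedy play from optimistic values with a constant step size is a textbook heuristic (Sutton & Barto, 1998). Koenig and Simmons (1993) proved optimistic Q-learning efficient in deterministic domains by tracking the sum of the table. For stochastic domains, Even-Dar and Mansour (2001) proved convergence to a near-optimal policy from sufficiently large initial values, and Szita and Lőrincz (2008) obtained polynomial bounds for a model-based counterpart. Singh et al. (2026) analyze Q-learning without bonuses, using randomized exploration and an irreducibility assumption.

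The closest analysis is that of real-time dynamic programming by Efroni et al. (2019). For a *known* model, they equate the overestimate of the greedy policy's value with the expected decrease of the table. For unknown models they add estimation and confidence bounds. Our observation is that a small constant step size lets the known-model argument work in an unknown model. We also borrow geometric stopping and its telescoping identity from Kakade and Langford (2002), the subtraction of accumulated noise from stochastic approximation (Tsitsiklis, 1994; Borkar, 2008), an artificial discount factor from Wei et al. (2020), and the usual device of halting at a random round (as in Jin et al., 2018).

Two caveats apply. First, we do not improve the known rates. In particular, our bounds are polynomial in the inverse failure probability, as the theorem asks, whereas the sharper analyses above are logarithmic in it. Second, the printed undiscounted statement of Kearns and Singh uses one tolerance where their proof uses two, and read literally it is false. We prove the version their analysis addresses, with the best possible dependence on the mixing tolerance.

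Section 2 gives definitions. Sections 3 and 4 discuss the mixing time, including the second caveat, and the horizon time. Section 5 states and proves the theorem. Sections 6 and 7 remove knowledge of the mixing time and the unichain assumption, and Section 8 lists open questions.

## 2 Preliminaries and Definitions

**Definition 1.** *A **Markov decision process** $M$ has $N$ states and $k$ actions. Taking action $a$ in state $i$ yields a payoff $r$ and a next state $j$, whose joint law given the past depends only on $(i,a)$. The next state has distribution $P^a(i,\cdot)$. The payoff has mean $R(i)\in[0,R_{\max}]$ and variance at most $\mathit{Var}_{\max}$. A **policy** is a map from states to actions.*

Like $E^3$, our algorithm knows $k$, $R_{\max}$ and $\mathit{Var}_{\max}$. We take $R_{\max}\ge1$ and all tolerances $\epsilon,\delta,\mu$ in $(0,1]$, which can be arranged by rescaling payoffs and enlarging $R_{\max}$. Arithmetic operations and random draws have unit cost.

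**Definition 2.** *Let $r_1,r_2,\dots$ be the payoffs obtained by following $\pi$ from state $i$. The **$t$-step undiscounted return** and, for $0\le\gamma<1$, the **discounted return** are*
$$U^\pi(i,t)=\frac1t\,\mathbf E[r_1+\dots+r_t],\qquad V^\pi(i)=\sum_{t\ge1}\gamma^{t-1}\,\mathbf E[r_t].$$
*Put $U^\pi(i)=\lim_t U^\pi(i,t)$ and $V^*(i)=\max_\pi V^\pi(i)$. The **actual return** of an algorithm is the average of all the payoffs it receives.*

Following Kearns and Singh, we present the undiscounted case for unichain MDPs, in which $U^\pi(i)=U^\pi$ does not depend on $i$.

Besides the inequalities of Markov and Chebyshev, we use two textbook facts. The first is Bellman's equation (Puterman, 1994, Chapter 6):
$$V^*(i)=\max_aQ^*(i,a),\quad\text{where}\quad Q^*(i,a)=R(i)+\gamma\sum_jP^a(i,j)V^*(j).\tag{1}$$
The second is Doob's inequality, with the orthogonality of martingale increments (Durrett, 2019, Section 4.4). If $W_1=0,W_2,\dots,W_{K+1}$ is a square-integrable martingale in Euclidean space, then
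$$\mathbf E\max_m\|W_m\|^2\le4\,\mathbf E\|W_{K+1}\|^2=4\sum_{m=1}^K\mathbf E\|W_{m+1}-W_m\|^2.\tag{2}$$

## 3 Mixing Times and the Undiscounted Target

In bounded time, a learner can compete only with policies whose own returns appear in bounded time.

**Definition 3** (Kearns & Singh, 2002). *The **$\mu$-return mixing time** of $\pi$ is the least $T\ge1$ such that $|U^\pi(i,t)-U^\pi|\le\mu$ for all $i$ and all $t\ge T$. Let $\Pi^{T,\mu}$ be the class of policies for which this time is at most $T$. When the class is nonempty, let $opt(\Pi^{T,\mu})$ be the largest $U^\pi$ in it.*

Write
$$\rho=opt(\Pi^{T,\mu})-\mu,$$
so that $-1\le\rho\le R_{\max}$. This is the return that the best policy in the class is guaranteed to show after $T$ steps. We will exceed $\rho-\epsilon$ for any $\epsilon>0$.

Theorem 3 of Kearns and Singh is printed with the target $opt(\Pi^{T,\epsilon})-\epsilon$. Their algorithm, however, takes $T$ to be the $\epsilon/2$-return mixing time (their Section 5.5). The corresponding target is $opt(\Pi^{T,\epsilon/2})-\epsilon$, which is ours with both tolerances set to $\epsilon/2$. Their footnote 1 asserts that the two mixing times are linearly related. Whenever that holds, our result gives the printed target as well.

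In general, no algorithm can meet the printed target. Consider two states and one action, and let $p,\mu\le1/2$. The start state pays $1$ with probability $p$ and $0$ otherwise. With probability $p$ it moves to an absorbing state that pays $p+\mu$. All expected payoffs lie in $[p,p+\mu]$, so the $\mu$-return mixing time is $1$ and $\rho=p$. (The $\mu/2$-return mixing time is at least $1/(2p)$.) An algorithm limited to $n$ actions has actual return $0<\rho$ with probability at least $1-2np$. The allowed $n$ does not depend on $p$, so this probability can be made arbitrarily close to $1$. Thus $\rho$ itself cannot be guaranteed, and coming within an arbitrary $\epsilon$ of it is the strongest guarantee available.

## 4 The Horizon Time and Random Stopping

Let $H=1/(1-\gamma)$ be the **horizon time**. The values of $V^*$ and $Q^*$ lie in $[0,HR_{\max}]$. Let $L$ be a geometric random variable, independent of the process:
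$$\Pr[L=t]=\gamma^{t-1}/H\quad(t\ge1),\qquad \mathbf E L=H,\qquad \mathbf E L^2\le2H^2.\tag{3}$$
Since $\Pr[L\ge t]=\gamma^{t-1}$, the discounted return of a policy is its expected total payoff in $L$ steps:
$$V^\pi(i)=\mathbf E[r_1+\dots+r_L]=\mathbf E\big[L\,U^\pi(i,L)\big].\tag{4}$$
This connects the two measures of return.

**Lemma 1.** *For every $\gamma$ and every state $i$, we have $V^*(i)\ge H\rho-TR_{\max}$.*

**Proof:** Let $\pi$ attain $opt(\Pi^{T,\mu})$. Then $t\,U^\pi(i,t)\ge t\rho-TR_{\max}$ for all $t$. For $t\ge T$ this follows from Definition 3, and for $t<T$ the right side is negative. Put $t=L$ and apply (4). □

## 5 Main Theorem

Unlike the initial statement of Kearns and Singh, the following does not take the optimal return as an input.

**Theorem 2** (Main Theorem). *Let $M$ be an MDP on $N$ states, started in any state.*

- *(Undiscounted case) There is an algorithm with inputs $\epsilon,\delta,N,T$ whose number of actions and computation time are polynomial in $1/\epsilon$, $1/\delta$, $N$, $T$ and $R_{\max}$, and which has the following property. For each $\mu$ with $\Pi^{T,\mu}$ nonempty, with probability at least $1-\delta$ its actual return exceeds $opt(\Pi^{T,\mu})-\mu-\epsilon$.*

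- *(Discounted case) There is an algorithm with inputs $\epsilon,\delta,N,\gamma$ whose number of actions and computation time are polynomial in $1/\epsilon$, $1/\delta$, $N$, $1/(1-\gamma)$ and $R_{\max}$, and which has the following property. With probability at least $1-\delta$ it halts in a state $i$ and outputs a policy $\hat\pi$ with $V^{\hat\pi}(i)\ge V^*(i)-\epsilon$.*

*The bounds are also polynomial in $k$ and $\mathit{Var}_{\max}$.*

### 5.1 The Algorithm and a Sketch of the Proof

The algorithm keeps one number for each state-action pair. Its parameters are $\gamma$ and a number of rounds $K$. Each round begins where the previous one ended.

**The Last-Step Q-learning Algorithm:**

Set $\alpha=K^{-3/4}$ and $Q_1(i,a)=HR_{\max}$ for all $i,a$. For $m=1,\dots,K$:

- (Greedy Play) Write $V_m(i)=\max_aQ_m(i,a)$, and let $\pi_m(i)$ be the first maximizing action. Draw a fresh $L$ from (3), and follow $\pi_m$ for $L$ steps from the current state $i_m$. Call the states visited $s_1=i_m,s_2,\dots,s_{L+1}$ and the payoffs $r_1,\dots,r_L$.

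- (Update) Let $x_m=(s_L,\pi_m(s_L))$ be the last pair played. Change only that entry:
$$Q_{m+1}(x_m)=Q_m(x_m)+\alpha d_m,\qquad d_m=r_L+\gamma V_m(s_{L+1})-Q_m(x_m).$$

We write $\mathbf E_m$ for expectation given the history before round $m$, which determines $Q_m$, $\pi_m$ and $i_m$. Define
$$g_m=V^*(i_m)-V^{\pi_m}(i_m)\ge0,\qquad \sigma=\sqrt{\mathit{Var}_{\max}}+HR_{\max}.$$

Our aim is to show that the gap $g_m$ is small on average. The first of two lemmas says that the table never falls far below $Q^*$. The second says that whenever the greedy policy earns less than the table predicts, the table falls in proportion, in expectation. Since it cannot fall far, the greedy policies must on average earn nearly what is predicted, and hence nearly the optimum.

### 5.2 The Optimism Lemma

**Lemma 3** (Optimism Lemma). *There is a random variable $Z\ge0$ with $\mathbf EZ\le2\sigma K^{-1/4}$ such that, for all $m\le K+1$ and in every entry,*
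$$Q^*-Q_m\le2HZ\qquad\text{and}\qquad V^*-V_m\le2HZ.\tag{5}$$

**Proof:** Define the noise in the $m$th update by
$$\xi_m=r_L+\gamma V^*(s_{L+1})-Q^*(x_m).$$
Because $L$ is drawn in advance, the outcome $(r_L,s_{L+1})$ is a fresh sample from $x_m$, given everything before it. So $\xi_m$ has conditional mean $0$ by (1), and conditional standard deviation at most $\sigma$.

Collect the noise in a second table. Let $W_1=0$, and obtain $W_{m+1}$ from $W_m$ by adding $\alpha\xi_m$ to entry $x_m$. This is a martingale in $\mathbb R^{Nk}$. Put $Z=\max_m\|W_m\|$, which bounds every entry of every $W_m$ in absolute value. By (2),
$$\mathbf EZ\le2\alpha\sigma\sqrt K=2\sigma K^{-1/4}.$$

The rest of the argument holds on each sample path. Let $D_m=Q^*-Q_m+W_m$. We claim that every entry of $D_m$ is at most $(2H-1)Z$. For a given $m$, this implies the first inequality in (5), and maximizing over actions gives the second.

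The claim holds for $m=1$, since $D_1\le0$. Suppose it holds for $m$. Only entry $x_m$ changes, and
$$\begin{aligned}D_{m+1}(x_m)&=D_m(x_m)+\alpha(\xi_m-d_m)\\&=(1-\alpha)D_m(x_m)+\alpha\big[\gamma(V^*-V_m)(s_{L+1})+W_m(x_m)\big].\end{aligned}$$
By (5) for $m$, the bracket is at most $2\gamma HZ+Z=(2H-1)Z$. So $D_{m+1}(x_m)$ is a convex combination of two numbers that are at most $(2H-1)Z$. □

### 5.3 The "Earn or Fall" Lemma

**Lemma 4** (Earn or Fall Lemma). *In every round,*
$$V_m(i_m)-V^{\pi_m}(i_m)=-H\,\mathbf E_m[d_m].\tag{6}$$
*Consequently,*
$$\frac1K\sum_{m=1}^K\mathbf E g_m\le\beta,\qquad\text{where}\quad\beta=9NkH^2\sigma K^{-1/4}.\tag{7}$$

**Proof:** Play is greedy, so $Q_m(x_m)=V_m(s_L)$. Regard the round as the first $L$ steps of an infinite trajectory of $\pi_m$ that is independent of $L$. Averaging over $L$ gives a telescoping series:
$$H\,\mathbf E_m[d_m]=\sum_{t\ge1}\gamma^{t-1}\,\mathbf E_m\big[r_t+\gamma V_m(s_{t+1})-V_m(s_t)\big]=V^{\pi_m}(i_m)-V_m(i_m).$$
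This is (6).

Round $m$ changes the sum of the table by $\alpha d_m$. Each of the $Nk$ entries starts at $HR_{\max}$ and, by (5), ends no lower than $-2HZ$. Therefore
$$-\alpha\sum_{m=1}^Kd_m\le NkH(R_{\max}+2Z).$$
By (5) and (6), $g_m\le2HZ-H\,\mathbf E_m[d_m]$. Taking expectations and averaging over $m$,
$$\frac1K\sum_{m=1}^K\mathbf E g_m\le2H\,\mathbf EZ+\frac{NkH^2(R_{\max}+2\,\mathbf EZ)}{\alpha K}.$$
The first term is at most $4H\sigma K^{-1/4}$. In the second, $\alpha K=K^{1/4}$ and $R_{\max}+2\,\mathbf EZ\le5\sigma$. This proves (7). □

### 5.4 Putting the Pieces Together

In the discounted case $\gamma$ is given. In the undiscounted case, choose it so that $H=(TR_{\max}+2)/\epsilon$. In both cases take
$$K=\left\lceil\frac{27NkH^2\sigma}{\epsilon\delta}\right\rceil^4,\qquad\text{so that}\quad\beta\le\frac{\epsilon\delta}3.$$

**Resources.** The $K$ rounds take $HK$ actions in expectation. Abort the run if it would take more than $3HK/\delta$, which by Markov's inequality has probability at most $\delta/3$. Each action or update costs $O(k)$ operations, and initialization and output cost $O(Nk)$. The resources are thus polynomial on every run. It remains to show that without this cutoff, the algorithm fails with probability at most $2\delta/3$.

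**Discounted case.** Draw $\tau$ uniformly from $\{1,\dots,K\}$, independently of the run. Halt at the start of round $\tau$, in state $i_\tau$, and output $\pi_\tau$. By (7) and Markov's inequality,
$$\Pr[g_\tau>\epsilon]\le\beta/\epsilon\le\delta/3.$$

**Undiscounted case.** Run all $K$ rounds. Let
$$Y_m=\sum_{t=1}^L(r_t-\rho+\epsilon)$$
be the surplus over the target in round $m$. The actual return exceeds $\rho-\epsilon$ exactly when $\sum_mY_m>0$. By (4), Lemma 1 and the choice of $H$,
$$\mathbf E_mY_m=V^*(i_m)-g_m-H\rho+H\epsilon\ge2-g_m.$$
For every state $i$ we have $|R(i)-\rho+\epsilon|\le R_{\max}+2\le HR_{\max}$. So, given $L$ and the earlier rounds, each term of $Y_m$ has second moment at most $\sigma^2$. By Cauchy–Schwarz and (3),
$$\mathbf E_mY_m^2\le\sigma^2\,\mathbf EL^2\le2H^2\sigma^2.$$

If $\sum_mY_m\le0$, then
$$\sum_mg_m\ge K\qquad\text{or}\qquad\sum_m(Y_m-\mathbf E_mY_m)\le-K.$$
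The first event has probability at most $\beta$, by (7) and Markov's inequality. The second sum has orthogonal terms of mean zero, so by Chebyshev's inequality the second event has probability at most $2H^2\sigma^2/K\le\beta^2$. Since $\beta+\beta^2\le2\delta/3$, Theorem 2 is proved. □

## 6 Removing Knowledge of the Mixing Time

The input $T$ can be removed by trying successive values, as Kearns and Singh do. Let $A_n$ be the undiscounted algorithm with mixing time $n$, accuracy $1/n$ and failure probability $1/n^2$. Run $A_1,A_2,\dots$ one after another.

Fix any $T,\mu,\epsilon,\delta$ with $\Pi^{T,\mu}$ nonempty, and put $b=\lceil\max(T,2/\epsilon,2/\delta)\rceil$. We follow the total surplus $\sum_t(r_t-\rho+\epsilon)$ over all steps taken so far.

The first $b$ runs take at most $B$ actions, for a polynomially bounded $B$. By Markov's inequality, with probability at least $1-\delta/2$ their surplus is at least $-C$, where
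$$C=2B\big(\sqrt{\mathit{Var}_{\max}}+R_{\max}+2\big)/\delta.$$

For $n>b$ we have $\Pi^{T,\mu}\subseteq\Pi^{n,\mu}$, and Theorem 2 holds from any start state. So with probability at least $1-\sum_{n>b}n^{-2}\ge1-\delta/2$, every later run has return above $\rho-\epsilon/2$ and adds more than $\epsilon/2$ to the surplus.

Hence, with probability at least $1-\delta$, the overall actual return exceeds $\rho-\epsilon$ at the end of every run with $n\ge b+2C/\epsilon$. The first such run ends after polynomially many actions.

## 7 Multichain Processes

Lemmas 3 and 4, and with them the discounted case, assume nothing about the chain structure of $M$. For the undiscounted case in an arbitrary MDP, Kearns and Singh replace $U^\pi$ by $U^\pi(i)$ in the definition of mixing time, and set
$$opt(\Pi^{T,\mu})=\max_{\pi\in\Pi^{T,\mu}}\min_iU^\pi(i).$$
A maximizing policy again satisfies $U^\pi(i,t)\ge\rho$ for all $i$ and all $t\ge T$. That is the only property of it used in Lemma 1, so Theorem 2 and Section 6 hold with the same proofs. The proofs are also unchanged if mean payoffs depend on the action: write $R(i,a)$ for $R(i)$.

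## 8 Future Work

- **Using every step.** Updating once per round makes (6) exact and supplies a stationary policy to output, but it discards most of the data. We would like an equally short proof of both cases when every transition is used.

- **Sharper rates.** The rate $K^{-1/4}$ comes from balancing $\alpha\sqrt K$ against $1/(\alpha K)$. Lemma 3 charges for all past noise, although the updates gradually forget it. It would be interesting to determine the best rate a constant step size can achieve.

- **Large state spaces.** Lemma 3 has no dependence on $N$ or $k$, which enter (7) only through the sum of the table. A compact representation with monotone updates and a substitute for that sum might admit a similar analysis.
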